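# The Exact Propellant Reserve for a Permanently Safe Abort under Clohessy-Wiltshire-Hill Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much propellant must be set aside so that a chaser on *any* relative orbit can reach an orbit that avoids its target for all time. The model is Clohessy-Wiltshire-Hill (CWH) dynamics with impulses in arbitrary directions, and safety must survive both small state errors and the synodic return of a drifting chaser. For mean motion $\omega$ and an ellipsoidal keep-out zone with radial and out-of-plane semi-axes $\rho_x$ and $\rho_z$, the reserve is exactly

$$\omega\max\left\{2\rho_z,\ \tfrac12\sqrt{\rho_x^2+3\rho_z^2}\right\}.$$

Two burns half an orbit apart suffice, and they can be flown safely if the coasting arc keeps a stated margin for one orbit. Whenever a one-burn abort exists, there is one costing at most $2\omega\max\{\rho_x,\rho_z\}$. For several neighbors with spherical zones of radii $\rho_j$, a reserve of $4.17\,\omega\sum_j\rho_j$ always suffices. The constant falls to $2+\epsilon$ when the neighbors' orbits are sufficiently far apart, and $2$ is best possible. The single-target formula is also asymptotically exact for near-circular Keplerian motion and small zones.

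## I. Introduction

A rendezvous plan is *actively safe* if a collision avoidance maneuver remains available along it. Starek, Schmerling, Maher, Barbee and Pavone [1] enforce this by requiring that the chaser be able to coast, and then circularize with one burn, outside the radial band spanned by the target's Keep-Out Zone (KOZ). That policy is unavailable on orbits confined to the band. Elsewhere its cost is at least proportional to the radial amplitude of the relative orbit, so no fixed reserve covers it. The authors list cheaper policies as a direction for future work.

Other approaches impose safety through terminal invariant orbits [2] or backward reachable sets [3]. Safety ellipses and eccentricity/inclination vector separation [4, 5] keep the chaser away from the target in the radial/out-of-plane projection. This criterion has since been built into trajectory optimization [6, 7] and extended to eccentric orbits [8], and it is closely related to the linking of Keplerian orbits [9]. Minimum-$\Delta v$ transfers to a *prescribed* relative orbit are also well understood [10, 11]. In particular, it is standard that a safety ellipse of size $\rho$ can be set up from rest at a cost of order $\omega\rho$.

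The objective of this paper is different. We ask for the smallest reserve that reaches *some* permanently safe orbit from *every* initial state. We know of no earlier determination of this quantity. It is finite, it does not depend on the in-track length of the KOZ, and for a sphere it equals the mean motion times the diameter.

Section II formulates the problem. Section III proves the exact formula and treats one-burn aborts. Section IV handles several neighbors using the method of Bang's plank theorem [12]. Section V passes to Keplerian motion, and Section VI evaluates the results for the scenario of [1]. Throughout, burns may point in any direction, as under the turn-burn-turn abort policy of [1]. Plume and antenna constraints are not modeled.

## II. Problem Formulation

### A. System Dynamics

Let $x,y,z$ be the radial, in-track and out-of-plane coordinates, and let primes denote derivatives with respect to $\theta=\omega t$. The CWH equations are

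$$x''=3x+2y',\qquad y''=-2x',\qquad z''=-z .$$

The quantity $a=4x+2y'$ is conserved, $y+\tfrac32a\theta$ is $2\pi$-periodic, and

$$\gamma(\theta):=(x,z)=(a,0)+\xi\cos\theta+\zeta\sin\theta,\qquad \xi,\zeta\in\mathbb R^2. \tag{1}$$

We call this possibly degenerate ellipse the *shadow* of the orbit. Every curve of the form (1) occurs.

Write a burn as $\Delta v=\omega u$. A burn at phase $\varphi$ adds to the shadow the term

$$\big(2u_y(1-\cos(\theta-\varphi)),\,0\big)+(u_x,u_z)\sin(\theta-\varphi). \tag{2}$$

A *maneuver* is a finite sequence of burns. Its *size* is $\sum_k|u_k|$, and its cost is $\omega$ times its size.

### B. Vehicle Safety

The KOZ is the open ellipsoid with semi-axes $\rho_x,\rho_y,\rho_z$ centered at the target. Its cross-section is

$$D=\{(x,z):x^2/\rho_x^2+z^2/\rho_z^2<1\}.$$

As observed in [1], a drifting chaser returns to the target after a synodic period, and a terminal set should be stable. To model the return, we read $y$ modulo the circumference $\ell$ of the target's orbit. Stability then leads to the familiar projection criterion.

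**Proposition 1 (Stable Safety).** *A state has a neighborhood whose coasting arcs never enter the KOZ if and only if its shadow misses the closure of $D$.*

*Proof.* Missing the closure is an open condition and implies safety. Suppose instead that the shadow meets the closure. An arbitrarily small change of state gives $\gamma(\theta_0)\in D$ for some $\theta_0$, with $3\pi a/\ell$ irrational. The values $y(\theta_0+2\pi k)=y(\theta_0)-3\pi ak$, $k\ge0$, are then dense modulo $\ell$, so the chaser enters the KOZ. ∎

**Definition 1 (Abort Reserve).** A shadow is *clear* if it misses $D$. An *abort* is a maneuver that leaves a clear shadow. The *reserve* $V^*$ is the supremum, over all initial states, of the infimal cost of an abort.

The formula for $V^*$ will be continuous in the semi-axes, so using the closure of $D$ gives the same value. Definition 1 concerns the final orbit. Safety between the burns is treated in Section III.C.

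For $\nu=(\nu_x,\nu_z)\ne0$, the function $\nu\cdot\gamma$ is a sinusoid about the mean $\nu_xa$. Its amplitude and the support function of $D$ are

$$E(\nu)=\sqrt{(\nu\cdot\xi)^2+(\nu\cdot\zeta)^2},\qquad h(\nu)=\sqrt{\rho_x^2\nu_x^2+\rho_z^2\nu_z^2}.$$

The shadow is clear if either of the following holds:

$$\nu_xa-E(\nu)\ge h(\nu)\quad\text{for some }\nu, \tag{3}$$

$$E(\nu)\ge|\nu_xa|+h(\nu)\quad\text{for all }\nu. \tag{4}$$

In the first case a line separates the shadow from $D$. In the second, the shadow encloses $D$.

## III. The Reserve for One Keep-Out Zone

### A. Elementary Maneuvers

The upper bound uses two maneuvers, each consisting of two burns half an orbit apart with total size $1$. The lemmas in this section and the next are proved in the Appendix.

**Lemma 1 (Separating Pair).** *Given $\nu\neq0$ and $s\in[0,1]$, such a pair can replace $a$ by $a+2s$ and $E(\nu)$ by $\max\{E(\nu)-R_s,0\}$, where*

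$$R_s^2=4s^2\nu_x^2+(1-s^2)|\nu|^2 .$$

**Lemma 2 (Enclosing Pair).** *Given a unit vector $n\in\mathbb R^2$ and $\lambda,\mu\ge0$ with $\lambda^2+\mu^2=1$, such a pair can replace $a$ by $a-2\lambda$ and $E$ by a function $\tilde E$ satisfying*

$$\tilde E(\nu)^2\ge E(\nu)^2+\mu^2(\nu\cdot n)^2\quad\text{for all }\nu .$$

*If $n$ lies along the minor axis of the shadow and the major semi-axis is at least $\mu$, then also $\tilde E(\nu)\ge\mu|\nu|$.*

The lower bounds come from shadows that are long line segments.

**Lemma 3 (Long Shadows).** *Fix $a\in\mathbb R$, $V>0$, a bounded set $B\subset\mathbb R^2$, and orthonormal vectors $\nu,\tau$ with $0<\nu_x\le\frac12$. Apply any maneuver of size at most $V$ to the shadow $(a,0)+L\tau\cos\theta$. There are $p,q$ with $|p|\le2\nu_xV$ and $|q|\le V$ such that the new shadow passes within $O(1/L)$ of every point of $B$ on the two lines*

$$\{r\in\mathbb R^2:\ \nu\cdot r=\nu_xa+p\pm q\}.$$

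*The estimate holds as $L\to\infty$, uniformly over maneuvers.*

### B. Theoretical Characterization

**Theorem 1 (Exact Reserve).** *In the model of Section II,*

$$V^*=\omega\max\left\{2\rho_z,\ \tfrac12\sqrt{\rho_x^2+3\rho_z^2}\right\}.$$

*Every state has an abort of cost at most $V^*$ consisting of at most two burns half an orbit apart.*

*Proof.* **Lower bound.** Take $\nu_x=\frac12$ and $a=0$ in Lemma 3. One of the two lines is at distance $\big||p|-|q|\big|\le V$ from the origin. If $V<h(\nu)=\frac12\sqrt{\rho_x^2+3\rho_z^2}$, this line cuts $D$ with a margin independent of the maneuver. For large $L$ there is therefore no abort of size at most $V$.

Next let $V<2\rho_z$. Choose $\nu_x$ so small that $V/2+2\nu_xV<h(\nu)$, and set $\nu_xa=V/2$. The line at offset $V/2+p-|q|$ is within $V/2+2\nu_xV$ of the origin, and the same conclusion follows.

**Upper bound.** Scale lengths so that the claimed value of $V^*/\omega$ is $1$. Then $\rho_z\le\frac12$ and $\rho_x^2+3\rho_z^2\le4$. By the symmetry $(x,y)\mapsto(-x,-y)$, assume $a\ge0$.

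Use the directions $\nu=(1,-t)$, $t\in\mathbb R$, and regard $E$, $R_s$ and $h$ as functions of $t$. The function $E$ is convex, and

$$h(t)\le H(t):=\tfrac12\sqrt{13+\max\{t^2,3\}} .$$

Always $H\ge2$ and $R_1=2$. Where $H>2$,

$$t^2=4H^2-13,\qquad R_0^2=4H^2-12,\qquad R_{1/2}^2=3H^2-8 .$$

Suppose that no separating pair is an abort. By Lemma 1 and (3), for all $t$ and $s$,

$$a+2s\ge H\ \Longrightarrow\ E>R_s+a+2s-H. \tag{5}$$

In particular,

$$H\le a+2\ \Longrightarrow\ E>a+4-H. \tag{6}$$

Thus $E>a+2$ wherever $H=2$, and the major semi-axis is at least $E(0)>2$. We will find an enclosing pair for which

$$\tilde E(t)\ge a-2\lambda+H(t)\quad\text{for all }t, \tag{7}$$

with $a-2\lambda\ge0$. By homogeneity and continuity, this implies (4) for the new shadow. Since $\tilde E\ge E$, inequality (7) is automatic where $H=2$. We therefore consider only $H>2$.

*Case 1: $a\le\frac32$.* Take $\lambda=a/2\le\frac34$ and $n$ along the minor axis. We need $\tilde E\ge H$.

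If $H\le2+\lambda$, then (6) gives $E>4+2\lambda-H\ge H$. If $H>2+\lambda$, Lemma 2 gives $\tilde E^2\ge(1-\lambda^2)(4H^2-12)$. Hence

$$\tilde E^2-H^2\ge(3-4\lambda^2)(2+\lambda)^2-12(1-\lambda^2)=\lambda(12-\lambda-16\lambda^2-4\lambda^3)\ge0 .$$

*Case 2: $a>\frac32$ and $E(t)\ge a$ for all $t$.* Take $n=(0,1)$ and $\lambda=\frac12$. If (7) fails at $t$, then

$$E^2+\tfrac34t^2<(a+H-1)^2. \tag{8}$$

Substituting $E\ge a$ and $t^2=4H^2-13$ yields

$$a>H+2-\frac{27}{8(H-1)}. \tag{9}$$

Suppose $H\le6$. Then $a+1\ge H$: this follows from $a>\frac32$ if $H\le\frac52$, and from (9) otherwise. Also

$$R_{1/2}^2-(2H-2)^2=(H-2)(6-H)\ge0 .$$

So (5) with $s=\frac12$ gives $E>a+H-1$.

Suppose $H>6$. Then (9) gives $a>H$, and $R_0\ge2H-1$. So (5) with $s=0$ again gives $E>a+H-1$. Either way, (8) is contradicted.

*Case 3: $a>\frac32$ and $E(t_0)<a$ for some $t_0$.* The inequality $R_{1/2}\ge H-1$ holds for all $t$. Hence (5) with $s=\frac12$ forces $H(t_0)>a+1$.

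Take $n=(0,1)$ and $\lambda=0$. If (7) fails at $t$, then

$$E^2<(a+H)^2-t^2=a^2+2aH-3H^2+13. \tag{10}$$

Suppose $H=a+d$ with $d\ge1$. The right side of (10) equals $13-4ad-3d^2$. It must be positive, so $d<2$. It is less than $4$, so $E<2$. But (6) gives $E>4-d>2$, a contradiction.

Suppose instead that $H<a+1$, and write $H=2+d$ with $d>0$. Then (10) gives

$$E(t)^2<a^2+4a+1+d(2a-12-3d)\le\tfrac43a^2+4a+1\le3a^2+6a-5,$$

where the last step uses $a>\frac32$. Also $E(t_0)^2<a^2\le3a^2+6a-5$. Choose $t_1$ between $t$ and $t_0$ with $H(t_1)=a+1$. Convexity of $E$ gives

$$E(t_1)^2\le3a^2+6a-5=R_{1/2}(t_1)^2,$$

which contradicts (5) with $s=\frac12$. ∎

The proof uses only $s\in\{0,\frac12,1\}$ and three explicit enclosing pairs, so finding the abort is a one-dimensional search over $t$.

**Remark 1 (Out-of-Plane Thrust Is Essential).** Consider a coplanar orbit with $a=0$ and radial amplitude $e$. By (2), a burn changes the amplitude by at most $2|u|$ and moves the shadow radially by at most $4|u|$. Circularization therefore costs at least $\omega e/2$, and any in-plane abort costs at least $\omega e/4$. Neither policy has a finite reserve.

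### C. Flying the Abort

**Corollary 1 (From One Orbit to All Time).** *If the chaser's coasting arc stays at distance at least $11V^*/\omega$ from the KOZ for one orbital period, then the abort of Theorem 1 can be flown without ever entering the KOZ.*

*Proof.* The order of the burns does not affect the final shadow, so both can be fired within one period. At phase $\psi\in[0,\pi]$ after the first burn $u$, the displacement from the coasting arc is a linear function of $u$. Its squared Frobenius norm is

$$2\sin^2\psi+8(1-\cos\psi)^2+(4\sin\psi-3\psi)^2\le32+9\pi^2<11^2 .$$

After the second burn the shadow is clear. ∎

No margin is needed if the abort has only one burn, as it does in [1].

**Theorem 2 (One-Burn Aborts).** *A one-burn abort exists if and only if the shadow is not contained in $D$. In that case there is one of cost at most $2\omega\max\{\rho_x,\rho_z\}$. It keeps the chaser out of the KOZ for all time if the coasting arc avoids the KOZ for one period. The bound is sharp when $\rho_x\le\rho_z$.*

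*Proof.* The new shadow passes through the burn point, which proves necessity.

For sufficiency, put $\rho=\max\{\rho_x,\rho_z\}$ and rescale $x$ and $z$ so that $D$ is the unit disc. A burn of size at most $\rho\sqrt{|m|^2+d^2/4}$ can now add any vector $m$ to $\gamma'$ at the burn point and any number $d$ to $a$. Assume the shadow is not already clear.

Suppose its major semi-axis is at least $2$. A burn at the end of the major axis, with $|m|=2$ and $d=0$, lengthens the minor semi-axis by $2$. The new amplitudes are at least $\max\{E(\nu),2\}$ for unit $\nu$. If this burn does not achieve (4), then some unit $\nu$ satisfies

$$\nu_xa+1>\max\{E(\nu),2\}.$$

In that event, fire $m=\min\{E(\nu),2\}\,\nu$ instead, timed to reduce $E(\nu)$ to $\max\{E(\nu)-2,0\}$. This achieves (3).

Suppose the major semi-axis is less than $2$. Then $|a|<3$. Burn at a point $r$ of the shadow farthest from the origin, where $|r|\ge1$ and $\gamma'\perp r$. Take $d=-a$ and a unit vector $m\perp r$ with $m\cdot\gamma'\ge0$. The new shadow is centered at the origin, with perpendicular semi-axes $r$ and $\gamma'+m$ of length at least $1$. It is therefore clear, and the burn has size less than $\rho\sqrt{13}/2<2\rho$.

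In both cases the burn occurs within one period. Sharpness follows from the long shadows in the proof of Theorem 1, which are not contained in $D$. ∎

## IV. Several Neighbors

Let $N$ neighbors coast with shadows $\beta_1,\dots,\beta_N$ and spherical zones of radii $\rho_1,\dots,\rho_N$. Put $S=\sum_j\rho_j$. Each difference $\gamma_j=\gamma-\beta_j$ is again a shadow, and an abort must now achieve

$$|\gamma_j(\theta)|\ge\rho_j\quad\text{for all }j\text{ and }\theta .$$

The *separation* of neighbors $j$ and $k$ is $\min_\theta|\beta_j(\theta)-\beta_k(\theta)|$.

For $w=(\alpha,\iota)\in\mathbb R\times\mathbb R^2$, define

$$P_\theta w=(\alpha,\ \iota_1\cos\theta+\iota_2\sin\theta).$$

The matrix $P_\theta$ has orthonormal rows. By (2), firing $(0,\alpha/4,\pm|\iota|/2)$ at two suitable opposite phases adds $P_\theta w$ to every $\gamma_j$. This maneuver has size

$$\sqrt{\alpha^2/4+|\iota|^2}\le|w|. \tag{11}$$

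We need a plank lemma that allows curved boundaries. It is a variant of the lemmas of Bang [12] and Kadets [13], and its proof is the maximization argument used by Ambrus [14]. Polynomial analogues appear in [15].

Call $\sigma:\mathbb R^3\to\mathbb R$ a *unit convex function* if

$$\sigma(w)=\max_{(g,c)\in G}(g\cdot w+c)$$

for a nonempty compact set $G$ of pairs with $|g|=1$. Give $\sigma$ weight $1$ if $G$ is a single pair, and weight $2$ otherwise.

**Lemma 4 (Planks and Convex Boundaries).** *Given finitely many unit convex functions $\sigma_k$ of weights $m_k$, and numbers $r_k>0$, there is $w$ with $|w|\le\sum_km_kr_k$ and $|\sigma_k(w)|\ge r_k$ for every $k$.*

**Lemma 5 (Large Shadows Have Weight Two).** *Fix $V>0$ and $r>\rho>0$, and let $\gamma^n$ be shadows with $\max_\theta|\gamma^n|\to\infty$. For each $n$ in some subsequence, there are unit convex functions of total weight at most $2$ with the following property. If $|w|\le V$ and each function has absolute value at least $r$ at $w$, then $|\gamma^n(\theta)+P_\theta w|\ge\rho$ for all $\theta$.*

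**Theorem 3 (Reserve for Several Zones).** *Fix the radii $\rho_j$.*

*(a) For arbitrary neighbors and any chaser state, there is a two-burn abort of cost at most $4.17\,\omega S$. Moreover, for each $V>0$, a random pair of burns of cost at most $V$, drawn without knowledge of any orbit, is an abort with probability at least $1-4.17\,\omega S/V$.*

*(b) For every $\epsilon>0$ there is $\Lambda$ such that, if all pairwise separations are at least $\Lambda$, every chaser state has a two-burn abort of cost at most $(2+\epsilon)\omega S$.*

*(c) For every $\epsilon>0$ and $\Lambda$, there are neighbors on coplanar circular orbits with separations at least $\Lambda$, and a chaser state, for which every abort costs more than $(2-\epsilon)\omega S$.*

*Proof.* Set $\omega=1$.

(a) Draw $\alpha$ uniformly from $[-A,A]$. Independently, let $\iota$ be the planar projection of a uniform point on the sphere of radius $I$ in $\mathbb R^3$. By Archimedes' theorem, every projection of $\iota$ onto a unit vector is uniform on $[-I,I]$.

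Fix $j$, and write $(X,Z)=\gamma_j+P_\theta w$. Let $M_v$ and $M_h$ count the phases at which this curve lies on the vertical and horizontal sides of $Q=[-\rho_j,\rho_j]^2$. If the curve meets the interior of $Q$, then either it is contained in $Q$ or $M_v+M_h\ge2$.

Given $\alpha$, almost surely at most four phases have $|X|=\rho_j$. At each of them, $|Z|\le\rho_j$ has probability at most $\rho_j/I$. Hence $\mathbb EM_v\le4\rho_j/I$.

Given $\iota$, almost surely one of two cases holds:

- If $\max|Z|>\rho_j$, containment is impossible. The preceding argument bounds the conditional mean of $M_h$ by $4\rho_j/A$.
- If $\max|Z|<\rho_j$, then $M_h=0$, and containment has conditional probability at most $\rho_j/A$.

Thus zone $j$ is violated with probability at most $2\rho_j(1/A+1/I)$. Choose $A=2^{2/3}I$ and $A^2/4+I^2=V^2$. By (11) the cost is at most $V$, and the total failure probability is at most

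$$(1+2^{2/3})^{3/2}S/V<4.17\,S/V .$$

(b) Suppose there are counterexamples $\gamma_j^n$ whose separations tend to infinity. Pass to a subsequence on which each $\max_\theta|\gamma_j^n|$ is bounded or tends to infinity.

If it is bounded for some $j$, then $\min_\theta|\gamma_k^n|\to\infty$ for every $k\ne j$. Theorem 1 clears zone $j$ with size at most $2\rho_j$. For large $n$, that maneuver leaves the other zones clear.

Otherwise, apply Lemma 5 to each $j$ in turn, with $r_j=(1+\epsilon/2)\rho_j$ and $V=(2+\epsilon)S$. Lemma 4 supplies a vector $w$ with $|w|\le2\sum_jr_j=V$ that clears every zone. By (11), this is again a contradiction.

(c) Assume $\epsilon<2$ and let $V=(2-\epsilon)S$. Choose distinct $c_j$ such that the open intervals $(c_j-\rho_j,c_j+\rho_j)$ cover $[-\delta,V+\delta]$ for some $\delta>0$. Choose $\nu_x\le\frac12$ so small that $2\nu_xV\le\delta$ and the constant shadows $\beta_j=(c_j/\nu_x,0)$ have separations at least $\Lambda$.

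Apply Lemma 3 with $a=0$. The line at offset $p+|q|\in[-\delta,V+\delta]$ cuts one of the zones. By compactness, it does so with a margin independent of the maneuver. For large $L$ there is no abort of size at most $V$. ∎

## V. Keplerian Motion

Linearization errors are quadratic in the size of the relative orbit and can far exceed the KOZ. Theorem 1 nevertheless survives, because suitable coordinates remove these errors exactly where they matter.

Use units in which the target's circular orbit has radius $1$ and $\omega=1$. Let $(\varrho,\theta,Z)$ be cylindrical coordinates, and put $\hat\theta=(\cos\theta,\sin\theta)$. The KOZ sweeps out the tube $\{(\varrho-1,Z)\in D\}$.

A nearby prograde Keplerian orbit lies in a plane through the attracting center. It satisfies $|\mathbf r|+\mathbf e\cdot\mathbf r=p$, where $\mathbf e$ is the eccentricity vector and $p$ the semi-latus rectum. Hence, for some $i,k\in\mathbb R^2$,

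$$\frac Z\varrho=i\cdot\hat\theta,\qquad \frac1\varrho=\frac{\sqrt{1+(i\cdot\hat\theta)^2}}{p}+k\cdot\hat\theta. \tag{12}$$

Assign to this orbit the curve

$$\gamma(\theta)=(1-1/p-k\cdot\hat\theta,\ i\cdot\hat\theta),$$

which has the form (1). Let $V^*_{\rm Kep}(\eta)$ be the supremum, over orbits with $\max_\theta|\gamma|\le\eta$, of the infimal cost of reaching an orbit that misses the tube.

**Theorem 4 (Keplerian Reserve).** *Fix the ratio $\rho_x/\rho_z$. Then $V^*_{\rm Kep}(\eta)/V^*\to1$ as $\eta\to0$ and $\rho_z/\eta\to0$. Two burns suffice for the upper bound.*

*Proof.* For small $\eta$, two estimates hold uniformly on the set $\max|\gamma|\le2\eta$. First, (12) gives the *pointwise* relation

$$(\varrho-1,Z)=\gamma(\theta)+O(|\gamma(\theta)|^2). \tag{13}$$

Second, the five coefficients of $\gamma$ are smooth functions of position and velocity. Along the target's orbit, their derivative with respect to velocity is given by (2). A burn $u$ at longitude $\varphi$ therefore changes $\gamma$ by (2) plus $O(\eta|u|)$.

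A maneuver of size $O(\rho_z)$ starting from $\max|\gamma|\le\eta$ stays in this set. It ends within $O(\eta\rho_z)$ of its CWH prediction.

Fix a small $\epsilon>0$. Fire the two burns that Theorem 1 prescribes for $(1+\epsilon)D$, at the corresponding longitudes. Eventually the resulting $\gamma$ misses $(1+\epsilon/2)D$, so by (13) the orbit misses the tube. The cost is at most $(1+\epsilon)V^*$.

Conversely, Theorem 1 and scaling give a shadow with $\max|\gamma|\le C_\epsilon\rho_z$ that no CWH maneuver of size at most $(1-2\epsilon)V^*$ can clear of $(1-\epsilon)D$. Eventually $C_\epsilon\rho_z\le\eta$. After any Keplerian maneuver within that budget, $\gamma$ meets $(1-\epsilon/2)D$. By (13), the orbit meets the tube. ∎

## VI. Numerical Example

The Landsat-7 scenario of [1] has $\omega\approx1.06\times10^{-3}$ rad/s, $\rho_x=35$ m and $\rho_z=15$ m. The following values are direct evaluations of the formulas above.

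| Policy | Relative orbits covered | Cost |
|---|---|---|
| Two burns (Theorem 1) | all | at most 3.2 cm/s |
| One burn (Theorem 2) | all with a one-burn abort | at most 7.5 cm/s |
| Circularization | radial amplitude 100 m | at least 5.2 cm/s |
| Circularization | radial amplitude 1 km | at least 52 cm/s |

For comparison, the nominal plans reported in [1] cost between 42 and 84 cm/s. The margin required by Corollary 1 is 330 m, while Theorem 2 requires none.

## VII. Conclusions

A fixed reserve, determined by the mean motion and two semi-axes of the KOZ, reaches a permanently safe orbit from every CWH state. Its exact value is given by Theorem 1. A planner can thus replace a state-dependent circularization cost by a constant, together with a check of the coasting arc over one orbit. For well-separated neighbors with spherical zones, the worst-case reserves of the individual zones add.

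Two constants remain undetermined. One is the best one-burn constant when $\rho_x>\rho_z$. The other is the best constant in Theorem 3(a), which lies between $2$ and $4.17$. Eccentric targets and plume constraints are further directions.

## Appendix: Proofs of the Intermediate Results

**Proof of Lemma 1.** Take $u_y=s$ and $(u_x,u_z)=\sqrt{1-s^2}\,\nu/|\nu|$. By (2), this unit burn adds $2s$ to $a$ and a sinusoid of amplitude $R_s$ to $\nu\cdot\gamma$. If $R_s=0$, there is nothing more to prove. Otherwise choose $\varphi$ so that this sinusoid opposes the existing one, and let $f=\min\{1,E(\nu)/R_s\}$. Fire $\frac{1+f}2u$ at $\varphi$ and $\frac{1-f}2u$ at $\varphi+\pi$. The change in $a$ is still $2s$, and the amplitude falls by $fR_s$. ∎

**Proof of Lemma 2.** The matrix with columns $\xi,\zeta$ is either onto or has a nonzero kernel. We may therefore shift the origin of $\theta$ so that $\zeta=bn$ with $b\ge0$. Fire $\frac12(\mu n_x,-\lambda,\mu n_z)$ at phase $0$ and $\frac12(-\mu n_x,-\lambda,-\mu n_z)$ at phase $\pi$. By (2), these burns add $(-2\lambda,0)+\mu n\sin\theta$. Hence

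$$\tilde E(\nu)^2=(\nu\cdot\xi)^2+(b+\mu)^2(\nu\cdot n)^2,$$

which proves the first claim. For the second, choose the phase so that $\xi$ is the major semi-axis. Then $\xi\perp n$ and $|\xi|\ge\mu$. ∎

**Proof of Lemma 3.** Each burn adds to $\nu\cdot\gamma$ the constant $2\nu_xu_y$ and a sinusoid of amplitude

$$\sqrt{4\nu_x^2u_y^2+(\nu_xu_x+\nu_zu_z)^2}\le|u| .$$

Let $p$ be the sum of the constants and $q$ the sum of the sinusoids at $\theta=\pi/2$. The $\tau$-coordinate of the new shadow is $L\cos\theta+O(1)$. It therefore takes any prescribed bounded value within $O(1/L)$ of each of the phases $\pm\pi/2$. At those points, the $\nu$-coordinate is $\nu_xa+p\pm q+O(1/L)$. ∎

**Proof of Lemma 4.** Let $w_0=-\sum r_kg_k$, summed over the functions $g_k\cdot w+c_k$ of weight $1$. For each $k$, choose $(v_k,b_k)$ from the compact set $\{(0,0)\}\cup2r_kG_k$. Make these choices to maximize

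$$\tfrac12|w|^2+\sum_kb_k,\qquad w=w_0+\sum_kv_k .$$

A function of weight $1$ contributes $\pm r_kg_k$ to $w$, so $|w|\le\sum_km_kr_k$.

Fix $k$ and put $\bar w=w-v_k$. Choosing $2r_k(g,c)$ instead of $(0,0)$ changes the objective by $2r_k(g\cdot\bar w+c+r_k)$.

If $(0,0)$ was chosen, all these changes are nonpositive, so $\sigma_k(w)\le-r_k$. Otherwise the change for the chosen pair is nonnegative, so

$$\sigma_k(w)\ge g\cdot\bar w+2r_k+c\ge r_k .\qquad∎$$

**Proof of Lemma 5.** Put $L_n=\max_\theta|\gamma^n|$. Along a subsequence, $\gamma^n/L_n$ converges, with all derivatives, to a nonzero curve $\bar\gamma$ of the form (1). This curve has at most two zeros per period.

Suppose $|w|\le V$ and $|\gamma^n(\theta)+P_\theta w|<\rho$. Then $|\gamma^n(\theta)|\le\rho+V$. So $\theta$ is within $o(1)$ of a zero $\theta_k$ of $\bar\gamma$, uniformly in $w$, and

$$|\gamma^n(\theta)+P_{\theta_k}w|<\rho+o(1). \tag{14}$$

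If $\bar\gamma$ has no zero, this cannot happen for large $n$, and no function is needed.

If $\bar\gamma$ has exactly one zero $\theta_1$, define

$$\sigma(w)=\max_{|\nu|=1}\Big(-\nu\cdot P_{\theta_1}w-\max_\theta\nu\cdot\gamma^n(\theta)\Big).$$

This is a unit convex function. It is the signed distance from $-P_{\theta_1}w$ to the filled ellipse bounded by $\gamma^n$. Thus $|\sigma(w)|$ is the distance from that point to the curve, even if the ellipse is degenerate. For large $n$, (14) implies $|\sigma(w)|<r$.

If $\bar\gamma$ has two zeros, both are simple, because a nonzero coordinate of $\bar\gamma$ has at most two zeros counted with multiplicity. Near $\theta_k$, the velocity of $\gamma^n$ has magnitude of order $L_n$ and nearly constant direction, and the acceleration is $O(L_n)$. The nearby phases with $|\gamma^n|\le\rho+V$ therefore span an interval of length $O(1/L_n)$. By Taylor's formula, the corresponding points lie within $O(1/L_n)$ of a line with unit normal $\nu_k$ and offset $c_k$. For large $n$, (14) implies

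$$|\nu_k\cdot P_{\theta_k}w+c_k|<r\quad\text{for }k=1\text{ or }k=2 .$$

These are two functions of weight $1$. ∎
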